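\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\PX}{\mathcal P_{\mathcal X}}
\newcommand{\intPX}{\operatorname{int}(\mathcal P_{\mathcal X})}

\title{Privacy Mechanism Design from\\Poisoned Empirical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
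Pointwise maximal leakage (PML) permits higher utility than local differential privacy (LDP) because mechanisms can be tuned to the data distribution. If that distribution is estimated from the database being privatized, an adversary can plant records to steer the estimate. We study the cost of resisting this attack. A trusted curator holds $n$ records from a fixed finite alphabet. The adversary knows or chooses up to $\theta n$ of them, and the others are i.i.d.\ with an unknown distribution. All results concern the limit $n\to\infty$. When the guarantee may fail with a probability that vanishes subexponentially, we determine the optimal privacy-utility tradeoff exactly, for every continuous sub-convex utility and every $\theta<1$. It equals the known-distribution PML optimum at $\theta=0$ and the LDP optimum for $\theta$ near one. Our main result removes the probability of failure. Every rule that designs an $\eps_0$-PML mechanism from an estimate has one implementation that works for all $\theta<e^{-\eps_0}$: its leakage, maximized over outputs, planted values and distributions, is asymptotically at most $\eps_\theta+27\theta(e^{\eps_0}-1)$, where $\eps_\theta=\log\frac{1-\theta}{e^{-\eps_0}-\theta}$. For worst-case rules, the threshold $e^{-\eps_0}$ is sharp and the increase over $\eps_0$ is optimal within a factor of $28$, whatever the alphabet size. Finally, for every $\theta\in(0,2/3)$ we give a ternary mechanism for which zero failure probability costs strictly more leakage than vanishing failure probability.
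\end{abstract}

\section{Introduction}

Local differential privacy (LDP) \cite{duchi} protects a record without any assumption on how it was generated, and it pays for this generality in utility. Pointwise maximal leakage (PML) \cite{pml} instead bounds, for each output, how far the posterior of a record can rise above its prior. With the prior known, optimal PML mechanisms can be much more informative than LDP mechanisms with the same parameter \cite{extremal}. A fixed mechanism that satisfies PML for all priors, however, satisfies LDP \cite{issa,fernandes}.

Grosse, Saeidian, Oechtering and Skoglund \cite{source} proposed to learn the prior. They estimate it from samples and design a mechanism that is private on an $\ell_1$-ball around the estimate. The guarantee fails with the probability $\delta$ that the ball misses the true distribution, and at $\delta=0$ their method returns to LDP. Their aim is to replace LDP in systems that hold enough data, and in their experiments the estimate is computed from the very records that are privatized.

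Such a replacement gives up a property that LDP has automatically: the privacy of one person now depends on what other people submit. Suppose that a binary attribute has prevalence $10^{-6}$ and that the design parameter is $\log 100$. An adversary who contributes slightly more than one percent of a large database, all with the attribute, makes the identity map appear private. Every honest carrier is then exposed. Collecting more data does not help, because the confidence ball shrinks around the wrong center.

This raises the question of how much of the advantage over LDP remains when the distribution is unknown and the adversary controls a fraction $\theta$ of the database. We ask it with and without a probability of failure. The second version is the closer analogue of LDP, and it is much harder. The adversary sees input-output pairs for $\theta n$ records, so it learns which channel was used, with exponentially strong evidence. That channel in turn reflects the honest records. A guarantee with $\delta=0$ must control this inference for every output, including outputs that are exponentially unlikely under the true distribution.

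\subsection{Overview of Contributions and Outline}

The model is defined in Section~\ref{sec:model}. Throughout, alphabets are finite, the curator is trusted, the honest records are i.i.d., and the number of records tends to infinity. We prove the following.
\begin{itemize}
\item For subexponentially vanishing $\delta$, the optimal utility at a distribution $P$ is that of the best single-record mechanism that is private for all $Q\le P/(1-\theta)$. One sequence of mechanisms attains it for all $P$ of full support (Theorem~\ref{thm:exact}).
\item For $\delta=0$, every rule for designing $\eps_0$-PML mechanisms from estimates has an implementation that withstands any planted fraction $\theta<e^{-\eps_0}$, without knowing $\theta$. For worst-case rules the threshold is sharp, and the increase in leakage is optimal up to an absolute constant (Theorem~\ref{thm:pure} and Proposition~\ref{prop:lower}). This is our main result.
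\item The two problems have different answers. For each $\theta\in(0,2/3)$ there is a ternary extremal mechanism whose least possible leakage is strictly larger at $\delta=0$ (Theorem~\ref{thm:gap}).
\end{itemize}
We do not determine the exact tradeoff at $\delta=0$ for $\theta>0$. Section~\ref{sec:related} discusses earlier work, and the longer proofs are in the appendices.

\section{Preliminaries and Notation}

Let $\cX$ be a set of $N\ge2$ symbols, $\PX$ the set of distributions on $\cX$, and $\intPX$ the set of those with full support. Logarithms are natural, $t_+=\max\{t,0\}$, and inequalities between vectors or matrices are entrywise. All output alphabets are finite. For a channel $W$ and a distribution $P$, we write $P\times W$ for the joint distribution and $PW$ for the output distribution. The mutual information of a joint distribution $J$ is $I(J)$.

The \emph{joint type} of $(x^n,y^n)$ is the empirical distribution of the pairs $(x_i,y_i)$. There are polynomially many joint types. Given $x^n$, the number of sequences $y^n$ with a feasible joint type $J$ is $\exp(nH_J(Y|X)+O(\log n))$ \cite{ck}.

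\subsection{Pointwise Maximal Leakage}

The PML from $X$ to an outcome $z$ of positive probability is \cite{pml}
\[
\ell(X\to z)=\log\max_x\frac{\Prob(X=x\mid Z=z)}{\Prob(X=x)}=\log\max_x\frac{\Prob(Z=z\mid X=x)}{\Prob(Z=z)}.
\]
Following \cite{source}, for $\mathcal P\subseteq\PX$ we let $\cM(\eps,\mathcal P)$ be the set of channels with
\[
W(y|x)\le e^{\eps}\,QW(y)\qquad\text{for all }x,\ y\text{ and }Q\in\mathcal P .
\]
The leakage capacity $C(W,\mathcal P)$ is the least such $\eps$, or $\infty$ if there is none. We abbreviate $\cM(\eps,\{P\})$ to $\cM(\eps,P)$. These sets are closed under mixing and post-processing, and $\cM(\eps,\PX)$ is the set of $\eps$-LDP channels.

\subsection{Utility}

We use the sub-convex utilities of \cite{kairouz,extremal,source},
\[
U(W,P)=\sum_y\mu\big(W(y|\cdot),P\big).
\]
Here $\mu$ is convex and positively homogeneous in its first argument, and we assume that it is continuous on $\mathbb R_+^N\times\intPX$. Mutual information is an example. Such a utility is convex in $W$ and does not increase when outputs are merged.

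Fix $P$. Homogeneity and uniform continuity give, for each $\eta>0$, a constant $C_\eta$ with
\[
|\mu(u,P)-\mu(u',P)|\le\eta(\|u\|_1+\|u'\|_1)+C_\eta\|u-u'\|_1 .
\]
Hence $U(\cdot,P)$ is uniformly continuous for the distance $\|W-W'\|_1=\sum_{x,y}|W(y|x)-W'(y|x)|$, with a modulus that does not depend on the output alphabet.

\section{PML with Planted Records}
\label{sec:model}

A \emph{database mechanism} $K_n$ is a channel from $\cX^n$ to a finite set. Its output $Z$ is everything that is published, including any estimate used in the design.

\begin{definition}[$(\eps,\delta,\theta)$-PML]
A \emph{$\theta$-attack} consists of a set $S\subseteq\{1,\dots,n\}$ with $|S|\le\theta n$, values $x_S\in\cX^S$, and a distribution $Q\in\intPX$. Under the attack, $X_S=x_S$ and the remaining, \emph{honest}, records are i.i.d.\ with distribution $Q$. A database mechanism satisfies \emph{$(\eps,\delta,\theta)$-PML} if, under every $\theta$-attack,
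\[
\Prob\{\ell(X_i\to Z)>\eps\}\le\delta\qquad\text{for all }i\notin S .
\]
\end{definition}

The curator knows none of $S$, $x_S$ and $Q$. The definition covers planted records as well as records that the adversary has merely learned. If $\delta=0$ and $|S|=n-1$ is allowed, it becomes $\eps$-differential privacy; compare \cite{rethinking}.

Utility is measured on a clean database. If $X_1,\dots,X_n$ are i.i.d.\ with distribution $P\in\intPX$, we set
\[
\bar U(K_n,P)=\frac1n\sum_{i=1}^nU(P_{Z|X_i},P).
\]
The next definition expresses what it means to estimate the distribution and then perturb the records with a mechanism designed for the estimate.

\begin{definition}[Rules and implementations]
A \emph{design rule} assigns to each $p\in\intPX$ a channel $W_p$ from $\cX$ to a fixed alphabet $\cY$. It is an \emph{$\eps_0$-rule} if $W_p\in\cM(\eps_0,p)$ for all $p$. Mechanisms $K_n$ with outputs $Z=(\hat P,Y^n)$ \emph{implement} the rule if
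\[
\max_{x^n}\ \E\,\|J-\hat P\times W_{\hat P}\|_1\longrightarrow0,
\]
where $J$ is the joint type of $(x^n,Y^n)$.
\end{definition}

Thus $\hat P$ is close to the empirical distribution, and the released records have the joint statistics that $W_{\hat P}$ would produce. They need not be generated independently.

\begin{remark}
\label{rem:extend}
For $\eps_0>0$, every $W\in\cM(\eps_0,P)$ is the value at $P$ of a continuous $\eps_0$-rule. Take $W_p=(1-\chi)W+\chi/|\cY|$, where
\[
\frac{\chi}{1-\chi}=\frac{|\cY|}{e^{\eps_0}-1}\max_{x,y}\big(W(y|x)-e^{\eps_0}pW(y)\big)_+ .
\]
\end{remark}

\section{Optimal Mechanisms with Vanishing Failure Probability}

A database that looks like a sample from $P$ may have honest records drawn from any member of the \emph{trimmed set} \cite{trim}
\[
\cT_\theta(P)=\{Q\in\PX:(1-\theta)Q\le P\}.
\]
Define
\[
V(\eps,\theta,P)=\max\{U(W,P):W\in\cM(\eps,\cT_\theta(P))\}.
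\]
The maximum is attained with $N$ outputs. Indeed, optimally rescaling the columns of a feasible channel is a linear program with $N$ equality constraints, and the feasible channels with $N$ outputs form a compact set.

\begin{theorem}
\label{thm:exact}
Let $\eps>0$ and $\theta\in[0,1)$.
\begin{enumerate}
\item[(a)] If $K_n$ satisfies $(\eps,\delta_n,\theta)$-PML with $\delta_n\to0$, then $\limsup_n\bar U(K_n,P)\le V(\eps,\theta,P)$ for every $P\in\intPX$. If $(K_n)$ also implements a rule that is continuous at $P$, then $\eps\ge C(W_P,\cT_\theta(P))$.
\item[(b)] Let $\delta_n\in(0,1)$ with $\log(1/\delta_n)=o(n)$. Every rule with $W_p\in\cM(\eps,\cT_\theta(p))$ for all $p$ has an implementation that satisfies $(\eps,\delta_n,\theta)$-PML for all large $n$.
\item[(c)] If $W_p$ attains $V(\eps,\theta,p)$ for every $p$, then every implementation of this rule has $\liminf_n\bar U(K_n,P)\ge V(\eps,\theta,P)$ for all $P\in\intPX$.
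\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

So $V$ is the exact tradeoff. Design for a set of distributions, introduced in \cite{source} as a sufficient method, is forced on every database mechanism once records can be planted.

The tradeoff has a simple form at both ends. For $Q\in\cT_\theta(P)$, the measure $P-(1-\theta)Q$ is nonnegative with mass $\theta$. Therefore
\begin{equation}
\label{eq:trim}
\min_{Q\in\cT_\theta(P)}QW(y)\ge\frac{PW(y)-\theta\max_xW(y|x)}{1-\theta},
\end{equation}
with equality if the maximum is attained at a symbol with $P(x)\ge\theta$. In particular, for $\theta<e^{-\eps_0}$, every $W\in\cM(\eps_0,P)$ satisfies
\begin{equation}
\label{eq:epstheta}
C(W,\cT_\theta(P))\le\eps_\theta\coloneqq\log\frac{1-\theta}{e^{-\eps_0}-\theta}.
\end{equation}

\begin{corollary}
Let $p_{\min}=\min_xP(x)$. If $\theta\le p_{\min}$, then $V(\eps,\theta,P)$ is the known-distribution optimum $V(\eps_0,0,P)$, where $e^{-\eps_0}=\theta+(1-\theta)e^{-\eps}$. If $\theta\ge1-p_{\min}$, it is the optimal utility under $\eps$-LDP.
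\end{corollary}
\begin{proof}
In the first case \eqref{eq:trim} is an equality. In the second, $\cT_\theta(P)=\PX$.
\end{proof}

By \eqref{eq:epstheta} and Theorem~\ref{thm:exact}(b), every $\eps_0$-rule can be implemented with leakage $\eps_\theta$ and vanishing $\delta$. This cannot be improved in general.

\begin{proposition}
\label{prop:lower}
For every $N\ge2$ and $\eps_0>0$ there is an $\eps_0$-rule with the following property. If an implementation satisfies $(\eps,\delta_n,\theta)$-PML with $\eps<\infty$ and $\delta_n\to0$, then $\theta<e^{-\eps_0}$ and $\eps\ge\eps_\theta$.
\end{proposition}
\begin{proof}
Choose $P\in\intPX$ with $P(1)=e^{-\eps_0}$. Let $W$ have two outputs, with $W(1|1)=1-e^{-\eps_0}$ and $W(1|x)=0$ for $x\ne1$. Then $W\in\cM(\eps_0,P)$, and we extend it by Remark~\ref{rem:extend}. Theorem~\ref{thm:exact}(a) gives $1\le e^\eps Q(1)$ for all $Q\in\cT_\theta(P)$. The least value of $Q(1)$ on this set is $(e^{-\eps_0}-\theta)_+/(1-\theta)$.
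\end{proof}

\section{Guarantees without a Failure Probability}

\subsection{Main Result}

For $\eps_0>0$ and $0\le\theta<e^{-\eps_0}$, put
\[
\bar\eps(\theta)=\eps_\theta+27\,\theta\,(e^{\eps_0}-1).
\]

\begin{theorem}
\label{thm:pure}
Let $\eps_0>0$. Every $\eps_0$-rule has an implementation $(K_n)$ with the following property. For every $\theta\in[0,e^{-\eps_0})$ and every $\eps>\bar\eps(\theta)$, the mechanism $K_n$ satisfies $(\eps,0,\theta)$-PML for all large $n$.
\end{theorem}
\begin{proof}
The mechanism is described in Section~\ref{sec:construction} and analyzed in Appendix~\ref{app:pure}.
\end{proof}

The implementation does not depend on $\theta$. The bound does not depend on the alphabets or on the smallest probability of the true distribution, although the required $n$ depends on the alphabets. By Theorem~\ref{thm:exact}(c), an optimal rule yields the known-distribution utility $V(\eps_0,0,P)$ or more in the limit, for every $P\in\intPX$.

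To compare with Proposition~\ref{prop:lower}, note that
\[
\eps_\theta-\eps_0=-\log\Big(1-\frac{\theta(e^{\eps_0}-1)}{1-\theta}\Big)\ge\theta(e^{\eps_0}-1).
\]
Hence $\bar\eps(\theta)-\eps_0\le28(\eps_\theta-\eps_0)$. For worst-case rules, the range of $\theta$ in Theorem~\ref{thm:pure} is exactly right and the increase in leakage is optimal within this factor.

\begin{corollary}
Let $\eps>0$ and $\theta_n\to0$. Every $\eps$-rule has an implementation that satisfies $(\eps,0,\theta_n)$-PML for all large $n$. Thus $o(n)$ planted records cost nothing asymptotically.
\end{corollary}
\begin{proof}
For $\gamma\in(0,1)$, the channels $(1-\gamma)W_p+\gamma/|\cY|$ form an $\eps_0$-rule with $e^{\eps_0}=e^\eps-(e^\eps-1)\gamma/|\cY|$. Apply Theorem~\ref{thm:pure} to it, with $\theta>0$ so small that $\bar\eps(\theta)<\eps$. Then let $\gamma\to0$ sufficiently slowly with $n$.
\end{proof}

\begin{example}[The gain over LDP survives every $\theta<1$]
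Let $P$ be uniform, and let $W$ output a uniformly random symbol other than its input. Its leakage and its mutual information both equal $\log\frac N{N-1}\ge1/N$. Fix $\theta<1$ and let $N$ be large. Remark~\ref{rem:extend} and Theorem~\ref{thm:pure} give $(\eps,0,\theta)$-PML mechanisms with $\eps=O\big(1/(N(1-\theta))\big)$ that release $\Omega((1-\theta)\eps)$ nats per record at $P$. An $\eps$-LDP channel releases at most $(e^\eps-1)^2$ nats. The gain from quadratic to linear order therefore persists when the adversary controls, say, $99$ percent of the database.
\end{example}

\subsection{The Mechanism}
\label{sec:construction}

We draw the whole output from a Gibbs distribution over joint types. Its energy has to meet three requirements. It must allow every joint type that satisfies the $\eps_0$-PML constraint. Its normalizing constant must reveal almost nothing about any one record. Its gradient, which is the adversary's log-likelihood for one record, must be private at every joint type where a posterior can concentrate. We obtain all three from one projection onto the PML constraints.

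Set
\[
\kappa=e^{\eps_0},\qquad\alpha=1-1/\kappa,\qquad
\lambda=\begin{cases}6,&\kappa\le3/2,\\ \kappa,&\kappa>3/2.\end{cases}
\]
Let $J$ be a strictly positive distribution on $\cX\times\cY$ with marginals $T$ and $r$, and let $j(x,y)=J(x,y)/(T(x)r(y))$. We write $\E_T$ for the average over $x\sim T$ with $y$ fixed, $\E_r$ for the average over $y\sim r$ with $x$ fixed, and $\E=\E_T\E_r$. Note that $\E_Tj=\E_rj=1$, and that the $\eps_0$-PML constraint on $J$ reads $j\le\kappa$.

\begin{definition}[Clipping]
A \emph{clipping} of $J$ consists of functions $w(x,y)\in(0,1]$ and $a(x),b(y),d(x,y)\ge0$ such that, with $v=1-w$,
\begin{gather}
j=(\lambda-a-b)w+d,\qquad dv=0,\label{eq:kkt1}\\
\E_rv\le\alpha\text{ with equality where }a>0,\qquad
\E_Tv\le\alpha\text{ with equality where }b>0.\label{eq:kkt2}
\end{gather}
Its \emph{tilt} and its \emph{weight} are
\begin{equation}
\label{eq:tilt}
k(x)=\lambda\alpha-\E_r[(\lambda-b)v],\qquad\omega(x,y)=w(x,y)e^{-k(x)} .
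\end{equation}
\end{definition}

The factor $w$ describes what a record's own output reveals about it. The tilt describes what the other outputs reveal about it through the design. The next lemma is the core of the proof.

\begin{lemma}
\label{lem:clip}
Let $\omega$ be the weight of a clipping of $J$.
\begin{enumerate}
\item[(a)] For all $x$ and $x'$, we have $\sum_yJ(y|x)\,\omega(x',y)/\omega(x,y)\le1$.
\item[(b)] Let $0\le\theta<1/\kappa$, $Q\in\PX$ and $c:\cY\to[0,\infty)$. Suppose that the matrix $Q(x)c(y)\omega(x,y)$ is at most $J$ and has total mass at least $1-\theta$. Then
\[
\omega(x,y)\le e^{\bar\eps(\theta)}\sum_{x'}Q(x')\omega(x',y)\qquad\text{for all }x,y .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:clip}.
\end{proof}

Part (a) will control the normalizing constant. The hypothesis of part (b) is the condition that the honest records satisfy under the posterior. We next need an energy whose gradient is close to $\log\omega$. Let $\cD_\rho$ be the set of distributions on $\cX\times\cY$ whose two marginals are at least $\rho$.

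\begin{lemma}
\label{lem:potential}
For all $\eta,\rho>0$ there are $\xi>0$, $\Omega<\infty$ and a continuous function $F$ on $\cD_\rho$ with the following properties.
\begin{enumerate}
\item[(a)] $F(J)\le I(J)+\eta^2$ for all $J$, and $F(J)\ge I(J)-\eta^2$ whenever $J(x,y)\le\kappa T(x)r(y)$ for all $x,y$.
\item[(b)] For each $J\in\cD_\rho$ there are a strictly positive distribution $J^\circ$, with first marginal $T^\circ$, and the weight $\omega_J$ of a clipping of $J^\circ$, such that $J+\xi\le e^\eta J^\circ$, $T^\circ\le e^\eta T$ and $|\log\omega_J|\le\Omega$. Moreover,
\[
\big|F(J_1)-F(J_2)-\langle\log\omega_J,J_1-J_2\rangle\big|\le\eta\|J_1-J_2\|_1
\]
whenever $J_1,J_2\in\cD_\rho$ have the same second marginal as $J$ and lie within $\ell_1$-distance $\xi$ of $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:potential}.
\end{proof}

Fix $0<\eta\le1/(2N)$, put $\rho=\eta/(2|\cY|)$, and take $F$ from Lemma~\ref{lem:potential}. The mechanism $K_n^\eta$ has three steps.
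\begin{enumerate}
\item Append $\lceil\eta n\rceil$ dummy copies of each symbol to the database, giving $n'$ records.
\item Consider all pairs $(p,y^{n'})$ in which $p$ is a strictly positive type with denominator $n'$ and every symbol of $\cY$ has frequency at least $\rho$ in $y^{n'}$. Draw one with probability
\begin{equation}
\label{eq:gibbs}
\frac1{\Xi(x^{n'})}\exp\Big(n'\big[F(J)-H(r)-\eta\|J-p\times W_p\|_1\big]\Big).
\end{equation}
Here $J$ is the joint type of $(x^{n'},y^{n'})$, $H(r)$ is the entropy of its second marginal, and $\Xi$ is the normalizing constant.
\item Publish $p$ and the outputs of the $n$ original records.
\end{enumerate}
Theorem~\ref{thm:pure} is obtained by letting $\eta$ tend to zero slowly.

\subsection{A Strict Gap}

The term added to $\eps_\theta$ in Theorem~\ref{thm:pure} cannot be removed. Let $\cX=\cY=\{1,2,3\}$, let $P$ be uniform, and for $0\le\gamma<1/3$ put
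\[
W^\gamma(y|x)=\begin{cases}\gamma,&y=x,\\(1-\gamma)/2,&y\ne x.\end{cases}
\]
This is the high-privacy extremal mechanism of \cite{extremal} for $\eps_0=\log\frac{3(1-\gamma)}2$.

\begin{theorem}
\label{thm:gap}
For every $\theta\in(0,2/3)$ and every sufficiently small $\gamma>0$ there is $c_0>0$ with the following property. Suppose that $K_n$ satisfies $(\eps,0,\theta)$-PML for all large $n$ and that its output includes a sequence $Y^n$. If the joint type of $(X^n,Y^n)$ tends to $P\times W^\gamma$ in probability for i.i.d.\ uniform records, then $\eps\ge\eps_\theta+c_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

A continuous $\eps_0$-rule through $W^\gamma$ can therefore be implemented with leakage $\eps_\theta$ when, for example, $\delta_n=e^{-n^{0.99}}$, but not when $\delta=0$. At $\theta=0$ there is no such gap, by Theorem~\ref{thm:pure}.

\section{Related Work}
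\label{sec:related}

The closest work is \cite{source}, from which we take the design problem over sets of distributions and the leakage capacity. Diaz et al.\ \cite{diaz} study how average leakage measures react to estimation error. Lopuha\"a-Zwakenberg and Goseling \cite{rldp} design robust LDP mechanisms from confidence sets. These works assume an uncorrupted sample. More recent results bound leakage under a restriction on the prior, such as a lower bound on its probabilities \cite{interior,linear} or on its entropy \cite{wu}. Our guarantees allow the honest records to have any common distribution of full support.

Adversaries who know part of a database are familiar from noiseless privacy \cite{noiseless,grining}, coupled-worlds privacy \cite{coupled} and Pufferfish \cite{pufferfish}. Desfontaines et al.\ \cite{partial} distinguish adversaries who observe records from those who choose them. Our definition applies this kind of threat model to PML. Much of that literature uses the unknown records as noise for aggregate statistics. Here they calibrate the release of every individual record. Poisoning has also been shown empirically to increase the leakage of trained models \cite{truthserum}. In the local model of differential privacy, a small failure probability gives essentially no advantage \cite{bns}. Theorem~\ref{thm:gap} shows a different behavior for the exact leakage in our model.

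Several tools are borrowed. Both of our mechanisms use the exponential mechanism \cite{expmech}. Clipping likelihood ratios against contamination goes back to Huber \cite{huber}. The set of $J$ with fixed marginals and $j\le\kappa$ is the feasible set of capacity-constrained optimal transport \cite{korman}. Lemma~\ref{lem:clip}(a) is an analogue of the optimality inequality for reverse information projections \cite{safe}. The proof of Theorem~\ref{thm:gap} adapts the test-function argument of viscosity solutions \cite{crandall}.

\section{Conclusion and Discussions}

For large databases of i.i.d.\ records on a finite alphabet, held by a trusted curator, the advantage of PML over LDP needs no known prior, no clean sample and no probability of failure. It does require that some of the records are unknown to the adversary. With vanishing failure probability, the fraction of such records determines the tradeoff exactly. With zero failure probability, worst-case rules break down at the same fraction and their leakage increases by the same order, but the leakage can be strictly larger.

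\textbf{Future work}: The exact tradeoff at $\delta=0$ remains open, and we have not optimized the constant $27$. Our proof of Theorem~\ref{thm:pure} uses compactness and gives no explicit database size. Finite-sample bounds and an efficient sampler for \eqref{eq:gibbs} on large alphabets would be needed in practice.

\appendices

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\emph{Part (a).} Fix $P\in\intPX$, and let $W_{n,i}$ be the channel from $X_i$ to $Z$ when the other records are i.i.d.\ with distribution $P$. For a channel $W$ define
\[
e_Q(W,z)=\big(\max_xW(z|x)-e^\eps QW(z)\big)_+,\qquad e_Q(W)=\sum_ze_Q(W,z).
\]
The quantity $e_Q(W)$ is at most $N$, convex in $W$, and $e^\eps$-Lipschitz in $Q$ for the $\ell_1$-norm. Suppose that $W$ is the channel from an honest record to $Z$ under a $\theta$-attack with distribution $Q$. Only outputs with leakage above $\eps$ contribute to $e_Q(W)$, and $\max_xW(z|x)\le QW(z)/\min_xQ(x)$. Hence $e_Q(W)\le\delta_n/\min_xQ(x)$.

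We claim that $\max_ie_Q(W_{n,i})\to0$ for each $Q\in\cT_\theta(P)$. For $\theta=0$ this has just been shown. For $\theta>0$, let $Q_t=(1-t)Q+tP$ with $t\in(0,1)$. Then $Q_t$ has full support, and $P=(1-\theta')Q_t+\theta'R$ for some $\theta'<\theta$ and some distribution $R$. Put each index other than $i$ into $S$ independently with probability $\theta'$. Draw the records in $S$ from $R$ and the others from $Q_t$. These records are i.i.d.\ with distribution $P$, so $W_{n,i}$ is the average of the channels obtained by conditioning on $(S,X_S)$. By convexity,
\[
e_{Q_t}(W_{n,i})\le\frac{\delta_n}{\min_xQ_t(x)}+N\,\Prob(|S|>\theta n)\longrightarrow0 .
\]
Letting $t\to0$ proves the claim.

Let $u(z)=(e^\eps-1)^{-1}\sum_Qe_Q(W_{n,i},z)$, where the sum is over the vertices of $\cT_\theta(P)$. The channel
\[
W'_{n,i}(z|x)=\frac{W_{n,i}(z|x)+u(z)}{1+\sum_{z'}u(z')}
\]
lies in $\cM(\eps,\cT_\theta(P))$, and $\max_i\|W'_{n,i}-W_{n,i}\|_1\to0$. Uniform continuity of $U$ gives the first assertion.

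For the second, post-process $W'_{n,i}$ to the output $Y_i$ and average over $i$. The result lies in $\cM(\eps,\cT_\theta(P))$ and differs by $o(1)$ from the channel $\E J(x,y)/P(x)$. For an implementation, $\hat P\to P$ in probability, so this channel tends to $W_P$ when the rule is continuous at $P$.

\emph{Part (b).} We first record a stability estimate. Suppose that $W\in\cM(\eps,\cT_\theta(p))$ and $(1-\theta)Q\le p+2\beta$. Truncating $Q$ at $p/(1-\theta)$ and redistributing the removed mass gives $Q'\in\cT_\theta(p)$ with $\|Q-Q'\|_1\le4N\beta/(1-\theta)$. So $\tilde W=(1-\gamma)W+\gamma/|\cY|$ satisfies
\begin{equation}
\label{eq:slack}
\tilde W(y|x)\le e^\eps Q\tilde W(y)+\frac{4Ne^\eps\beta}{1-\theta}-\frac{(e^\eps-1)\gamma}{|\cY|}.
\end{equation}

Choose $\beta=\beta_n\to0$ with $n\beta^2/\log(n/\delta_n)\to\infty$, and put $\gamma=\sqrt\beta$. Let $T$ be the type of the database. Draw $\hat P=p$ from the strictly positive types with denominator $n$, with probability proportional to $\exp(-n\beta\|p-T\|_1)$. Then pass the records independently through $\tilde W_{\hat P}$.

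Some candidate $p$ is within $2N/n$ of $T$, so
\[
\Prob(\|\hat P-T\|_1>\beta)\le(n+1)^Ne^{-n\beta^2+2N\beta}.
\]
Also $\E\|J-T\times\tilde W_{\hat P}\|_1=O(n^{-1/2})$ uniformly in the database. Hence this is an implementation.

Under a $\theta$-attack, Hoeffding's inequality gives $T\ge(1-\theta)Q-\beta$ except with probability $Ne^{-2n\beta^2}$. For large $n$, therefore, $(1-\theta)Q\le\hat P+2\beta$ except with probability $\delta_n$. Changing one record changes the probability of each value of $\hat P$ by a factor of at most $e^{4\beta}$. For $z=(p,y^n)$ it follows that $\Prob(Z=z\mid X_i=x)=\tilde W_p(y_i|x)g(x)$, where $g(x)\le e^{4\beta}g(x')$ for all $x,x'$. Thus
\[
e^{\ell(X_i\to z)}\le\frac{e^{4\beta}\max_x\tilde W_p(y_i|x)}{Q\tilde W_p(y_i)} .
\]
Since $\beta=o(\gamma)$, \eqref{eq:slack} shows that for large $n$ this is at most $e^\eps$ whenever $(1-\theta)Q\le p+2\beta$.

\emph{Part (c).} Merge $Z$ to $(\hat P,Y_i)$ and average over $i$. This gives $\bar U(K_n,P)\ge U(\bar W,P)$, where
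\[
\bar W(p,y|x)=\E\big[J(x,y)\mathbf 1\{\hat P=p\}\big]/P(x).
\]
By the definition of an implementation, $\bar W$ is within $o(1)$, in $\|\cdot\|_1$, of the channel $\Prob(\hat P=p)W_p(y|x)$. Hence $\bar U(K_n,P)\ge\E\,U(W_{\hat P},P)-o(1)$.

Let $W$ attain $V(\eps,\theta,P)$ and fix $\gamma>0$. By \eqref{eq:slack}, $\tilde W\in\cM(\eps,\cT_\theta(p))$ for all $p$ near $P$, so $U(W_p,p)\ge U(\tilde W,p)$. Continuity of $\mu$ gives $\liminf_{p\to P}U(W_p,P)\ge U(\tilde W,P)$. Since $\hat P\to P$ in probability, letting $\gamma\to0$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:clip}}
\label{app:clip}

If $b(y)>0$, then column $y$ has an entry with $v>0$. At this entry $d=0$, so $\lambda-a-b=j/w>0$. Hence $b\le\lambda$, and likewise $a\le\lambda$. Together with the identity $k=\lambda(\alpha-\E_rv)+\E_r[bv]$, this gives $0\le k\le\lambda\alpha$. Since $d>0$ only where $w=1$, we also have $j/w=\lambda-a-b+d$ everywhere.

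\emph{Part (a).} Put $d'=\min\{d,j\}$ and $\zeta(x,x')=\E_r[d'(x,\cdot)v(x',\cdot)]\in[0,1]$. Then
\begin{align*}
\sum_yJ(y|x)\frac{w(x',y)}{w(x,y)}
&=1+\E_r\big[(\lambda-a(x)-b+d(x,\cdot))(v(x,\cdot)-v(x',\cdot))\big]\\
&\le1+k(x')-k(x)-\zeta(x,x').
\end{align*}
Here the term containing $a(x)$ is nonpositive by \eqref{eq:kkt2}, and we used $dv=0$. Apply $1+t\le e^t$ and multiply by $e^{k(x)-k(x')}$ to obtain
\begin{equation}
\label{eq:evalue}
\sum_yJ(y|x)\frac{\omega(x',y)}{\omega(x,y)}\le e^{-\zeta(x,x')}\le1 .
\end{equation}

\emph{Part (b).} Scale $c$ down so that the total mass is exactly $1-\theta$. Multiply the inequality $Q(x)c(y)\omega(x,y)\le J(x,y)$ by $\sum_{x'}Q(x')\omega(x',y)/\omega(x,y)$ and sum over $y$. By \eqref{eq:evalue},
\begin{equation}
\label{eq:dominate}
(1-\theta)Q(x)\le T(x)\sum_{x'}Q(x')e^{-\zeta(x,x')}\le T(x).
\end{equation}
Write $\E_Q$ for the average over $x\sim Q$. Then \eqref{eq:kkt2} and \eqref{eq:dominate} give, for every $y$,
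\begin{equation}
\label{eq:Qw}
\E_Qw\ge1-\frac\alpha{1-\theta}=e^{-\eps_\theta}.
\end{equation}
As $\omega\le1$ and $\E_Q\omega\ge e^{-\eps_\theta-\max k}$, the claim holds whenever $\max k\le27\theta(\kappa-1)$. Since $k\le\lambda\alpha$, this settles $\theta\ge1/27$ when $\kappa>3/2$, and $\theta\ge2/9$ when $\kappa\le3/2$.

Two cases remain. In both we use that a row with $a(x)=0$ has $(\lambda-b)w\le j$, and so
\begin{equation}
\label{eq:slackrow}
a(x)=0\quad\Longrightarrow\quad\E_r[(\lambda-b)v]\ge\lambda-\E b-1 .
\end{equation}

\emph{Case 1: $\kappa>3/2$ and $\theta<1/27$.} Here $\lambda=\kappa$ and $\alpha>1/3$. If $a(x)=0$, then \eqref{eq:slackrow} gives $k(x)\le\E b$. If $a(x)>0$, then $k(x)=\E_r[bv]\le\E b$. So it suffices to bound $\E b$.

Consider a column with $b(y)>0$, where $\E_Tw=1/\kappa$. Averaging $j-d'=((\kappa-a-b)w)_+\le(\kappa-b)w$ over $x$ gives $\E_Td'\ge b(y)/\kappa$. By \eqref{eq:dominate}, we also have $\E_Qv\ge\alpha-\theta$ in this column. Now sum the first inequality of \eqref{eq:dominate} over $x$ and use $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$:
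\[
2\theta\ge\sum_{x,x'}T(x)Q(x')\zeta(x,x')=\E_r\big[(\E_Td')(\E_Qv)\big]\ge\frac{\alpha-\theta}\kappa\,\E b .
\]
Therefore
\[
\E b\le\frac{2\theta(\kappa-1)}{\alpha(\alpha-\theta)}\le\frac{81}4\,\theta(\kappa-1),
\]
which is sufficient.

\emph{Case 2: $\kappa\le3/2$ and $\theta<2/9$.} Here $\lambda=6$. We proceed in three steps.

\emph{Step 1: all inequalities in \eqref{eq:kkt2} are equalities.} We have
\[
0\le\E[jv/w]=\E[(\lambda-a-b)v]\le\alpha(\lambda-\E a-\E b),
\]
so $\E a+\E b\le6$. Suppose that $\E v<\alpha$. Then some row has $\E_rv<\alpha$ and $a(x)=0$. By \eqref{eq:slackrow}, $\lambda\alpha>\lambda-\E b-1$, that is, $\E b>\lambda/\kappa-1\ge3$. Exchanging rows and columns gives $\E a>3$, a contradiction. Hence $\E_rv=\E_Tv=\alpha$ identically. Averaging \eqref{eq:kkt1} now yields
\begin{equation}
\label{eq:mass}
\lambda-\E a-\E b=\kappa(1-\E d).
\end{equation}

\emph{Step 2: $\E d\le6\theta$.} Put $f(x)=Q(x)e^{-k(x)}/T(x)$ and $g(y)=c(y)/r(y)$. Then $fgw\le j$ and $\E[fgw]=1-\theta$. By Step 1 and \eqref{eq:mass},
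\begin{equation}
\label{eq:fgv}
\E[fgv]\le\E[jv/w]=\alpha\kappa(1-\E d).
\end{equation}
In particular, $\E f\,\E g=\E[fgw]+\E[fgv]\le1+\alpha\kappa=\kappa$. Define
\[
q_1(x)=\E_r[fgw],\quad q_2(y)=\E_T[fgw],\quad
A_1(x)=\frac{\kappa\,\E_r[gw]}{\E g},\quad A_2(y)=\frac{\kappa\,\E_T[fw]}{\E f}.
\]
The functions $q_1,q_2$ lie in $[0,1]$ and have mean $1-\theta$. The functions $A_1,A_2$ are positive and have mean $1$. By the arithmetic-geometric mean inequality,
\[
fg=\frac{\kappa^2}{\E f\,\E g}\,\frac{q_1q_2}{A_1A_2}
\ge\kappa\big(3(q_1q_2)^{1/3}-A_1-A_2\big)
\ge\kappa\big(3(q_1+q_2-1)-A_1-A_2\big).
\]
The last expression is a function of $x$ plus a function of $y$. Multiplying by $v$ and using Step 1 gives $\E[fgv]\ge\alpha\kappa(1-6\theta)$. Comparison with \eqref{eq:fgv} proves $\E d\le6\theta$.

\emph{Step 3: the tilt is small.} Let $a^\circ=a-\E a$ and $b^\circ=b-\E b$, and let $-\Delta\le0$ be the smallest value taken by $a^\circ$ or $b^\circ$. Average \eqref{eq:kkt1} over $x$ and use \eqref{eq:mass} to get
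\[
b^\circ=\kappa\big(\E_Td-\E d+\E_T[a^\circ v]\big)\ge-\kappa\,\E d-(\kappa-1)\Delta .
\]
The same lower bound holds for $a^\circ$. Hence $\Delta\le\kappa\,\E d/(2-\kappa)\le18\theta$.

The function $\tilde k=\E_r[(b^\circ+\Delta)v]$ differs from $k$ by a constant, is nonnegative, and has mean $\alpha\Delta$. By \eqref{eq:dominate}, $\E_Q\tilde k\le\alpha\Delta/(1-\theta)$. The weight $\tilde\omega=we^{-\tilde k}$ is proportional to $\omega$ and is at most $1$. Jensen's inequality and \eqref{eq:Qw} give
\[
\E_Q\tilde\omega\ge(\E_Qw)\exp\Big(-\frac{\E_Q[w\tilde k]}{\E_Qw}\Big)
\ge\exp\Big(-\eps_\theta-\frac{(\kappa-1)\Delta}{1-\kappa\theta}\Big).
\]
Since $\kappa\theta\le1/3$ and $\Delta\le18\theta$, the right side is at least $e^{-\bar\eps(\theta)}$. \qed

\section{Proof of Lemma~\ref{lem:potential}}
\label{app:potential}

For $L\ge\lambda^2$ and strictly positive $J$, define
\[
G_L(J)=\max_{0<w\le1}\E\Big[j\log(\kappa w)+\lambda(v-\alpha)-\frac L2(\E_rv-\alpha)_+^2-\frac L2(\E_Tv-\alpha)_+^2\Big],
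\]
where $v=1-w$.

\emph{Comparison with mutual information.} We have $j\log(\kappa w)\le j\log j+\kappa w-j$. With $t=\E v-\alpha$, the objective is therefore at most $I(J)+(\lambda-\kappa)t-\frac L2t_+^2$. Since $\lambda\ge\kappa$,
\begin{equation}
\label{eq:GI}
G_L(J)\le I(J)+\lambda^2/(2L).
\end{equation}
If $j\le\kappa$, the choice $w=j/\kappa$ shows that $G_L(J)\ge I(J)$.

\emph{The maximizer.} The objective is strictly concave and tends to $-\infty$ when an entry of $w$ tends to zero. So it has a unique maximizer. Put $a=L(\E_rv-\alpha)_+$ and $b=L(\E_Tv-\alpha)_+$. The optimality conditions are exactly \eqref{eq:kkt1}, with $d\ge0$ the multiplier of the constraint $w\le1$. As at the start of Appendix~\ref{app:clip}, they imply $a,b\le\lambda$. They also imply $w\ge\min\{1,j/\lambda\}$ and $d\le j+\lambda$. In particular, $\E_rv\le\alpha+\lambda/L$ everywhere and $\E_rv\ge\alpha$ where $a>0$, and the same holds for columns.

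We use Danskin's theorem \cite{danskin} in the following form. Suppose that a function and its gradient in a parameter are jointly continuous, and that its maximizer over a fixed compact set is unique. Then the maximum is continuously differentiable, and its gradient is the partial gradient at the maximizer. The lower bound on $w$ supplies the compact set locally. Along directions that preserve $r$, the gradient of $G_L$ is therefore represented by
\begin{equation}
\label{eq:grad}
g(x,y)=\log w(x,y)-k(x)-\frac{a(x)^2}{2L},
\end{equation}
with $k$ given by \eqref{eq:tilt}. An additive constant has been dropped, since such directions have total mass zero.

\emph{Choice of $F$.} For $J\in\cD_\rho$ and $\tau\in(0,1)$, let
\[
J^\tau(x,y)=(1-\tau)J(x,y)+\tau T(x)r(y),\qquad F(J)=G_L(J^\tau).
\]
The distribution $J^\tau$ has the same marginals as $J$, has entries at least $\tau\rho^2$, and satisfies $j\le\kappa$ whenever $J$ does. At $J^\tau$ we have $w\ge\tau/\lambda$, so $|g|\le\log(\lambda/\tau)+\lambda+1$. The gradient of $F$ for fixed $r$ is $(1-\tau)g+\tau\E_rg$.

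First choose $\tau$ so small that
\[
|I(J^\tau)-I(J)|\le\eta^2/2\ \text{ on }\cD_\rho,\qquad 1-\tau\ge e^{-\eta/2},\qquad 2\tau\big(\log(\lambda/\tau)+\lambda+1\big)\le\eta/3 .
\]
Then (a) follows from \eqref{eq:GI} and the lower bound after it, once $L$ is large.

Next, the tuples $(J^\tau,w,a,b,d)$, for $J\in\cD_\rho$ and $L\ge\lambda^2$, lie in a compact set on which $J^\tau$ and $w$ are bounded away from zero. Every limit point as $L\to\infty$ satisfies \eqref{eq:kkt1} and \eqref{eq:kkt2}, so it is a strictly positive distribution together with a clipping. By compactness, for large $L$ every such tuple is as close as we wish to one of these limit points, uniformly in $J$. Call its distribution $J^\circ$ and its weight $\omega_J$. Using \eqref{eq:grad}, we can thus fix $L$ so that
\[
|g-\log\omega_J|\le\eta/3,\qquad e^{-\eta/4}J^\tau\le J^\circ\le e^{\eta/4}J^\tau .
\]
This bounds $|\log\omega_J|$ and gives $T^\circ\le e^\eta T$. It also gives $e^\eta J^\circ-J\ge(e^{3\eta/4}-e^{\eta/2})\tau\rho^2$.

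Finally, choose $\xi$ below this last constant, and so small that the gradient of $F$ varies by at most $\eta/3$ in each entry over distance $\xi$ in the compact set $\cD_\rho$. Within distance $\xi$ of $J$, the gradient is then within $\eta$ of $\log\omega_J$ in each entry. Integrating along the segment from $J_2$ to $J_1$ proves (b). \qed

\section{Proof of Theorem~\ref{thm:pure}}
\label{app:pure}

Fix $\eta$ and let $n$ be large. Then $n'\le(1+2N\eta)n\le2n$, and the padded database has type at least $\eta/2\ge\rho$. So all joint types in \eqref{eq:gibbs} lie in $\cD_\rho$. The error terms below are uniform over databases, attacks and outputs. In particular, they do not depend on $\theta$ or $Q$.

\emph{Step 1: accuracy.} The total unnormalized weight of the outputs with a given pair $(p,J)$ is
\[
\exp\Big(n'\big[F(J)-I(J)-\eta\|J-p\times W_p\|_1\big]+O(\log n)\Big).
\]
Take $p$ to be the type of the padded database, and consider $p\times((1-\eta)W_p+\eta/|\cY|)$. This distribution satisfies $j\le\kappa$, has second marginal at least $2\rho$, and is within $2\eta$ of $p\times W_p$. Round it to a feasible joint type at distance $O(1/n)$. By Lemma~\ref{lem:potential}(a) and uniform continuity, the resulting pair has weight at least $\exp(-n'(3\eta^2+o(1)))$.

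Each pair with $\|J-p\times W_p\|_1>5\eta$ has weight at most $\exp(-n'(4\eta^2-o(1)))$, and there are polynomially many pairs. So these pairs have total probability $o(1)$. Removing the dummy records changes the joint type by at most $4N\eta$. For large $n$, the implementation error of $K_n^\eta$ is therefore at most $(4N+6)\eta$.

For privacy we let the adversary also see the dummy outputs. This suffices, because a guarantee with $\delta=0$ is preserved by post-processing. Write $K(z|x^{n'})$ for \eqref{eq:gibbs}, where $z=(p,y^{n'})$.

\emph{Step 2: the normalizing constant.} Let $\tilde x^{n'}$ be obtained from $x^{n'}$ by changing an original record $i$ from $x$ to $x'$. For a fixed output, this moves the joint type $J$ by at most $2/n'$. By Lemma~\ref{lem:potential}(b), the unnormalized weight is multiplied by $\omega_J(x',y_i)/\omega_J(x,y_i)$, up to a factor in $[e^{-4\eta},e^{4\eta}]$.

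Under $K(\cdot|x^{n'})$, symmetry implies that $Y_i$ has conditional distribution $J(\cdot|x)$ given $J$. Also $J(y|x)\le e^{2\eta}J^\circ(y|x)$. Taking the expectation over the output and applying Lemma~\ref{lem:clip}(a),
\[
\frac{\Xi(\tilde x^{n'})}{\Xi(x^{n'})}\le e^{4\eta}\,\E\sum_yJ(y|x)\frac{\omega_J(x',y)}{\omega_J(x,y)}\le e^{6\eta}.
\]
Exchanging the two databases gives the lower bound $e^{-6\eta}$. Consequently,
\begin{equation}
\label{eq:increment}
\Big|\log\frac{K(z|\tilde x^{n'})}{K(z|x^{n'})}-\log\frac{\omega_J(x',y_i)}{\omega_J(x,y_i)}\Big|\le10\eta .
\end{equation}
By Lemma~\ref{lem:potential}(b), this holds for any $J\in\cD_\rho$ that has the same second marginal as the two joint types and is within $\xi$ of both.

\emph{Step 3: the posterior.} Fix a $\theta$-attack and an output $z$. Let $M(x,y)$ count the honest records with value $x$ and output $y$. The column sums $m_y$ are fixed, and $\sum_ym_y\ge(1-\theta)n$. The matrix $M$ determines the joint type $J$ and hence the likelihood of $z$, which we denote by $K(z|M)$. Its posterior probability is
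\[
\pi(M)\propto K(z|M)\prod_{x,y}\frac{Q(x)^{M(x,y)}}{M(x,y)!}.
\]
Put $h=\lfloor\xi n'/(N+1)\rfloor$ and $\omega=\omega_J$. Call $M$ \emph{balanced} if, for all $x,x',y$,
\begin{equation}
\label{eq:balanced}
(M(x',y)-h)\,Q(x)\omega(x,y)\le e^{11\eta}\,(M(x,y)+h)\,Q(x')\omega(x',y).
\end{equation}
Suppose that \eqref{eq:balanced} fails for some $x,x',y$. Then $x\ne x'$ and $M(x',y)>h$. Move $h$ records, one at a time, from $(x',y)$ to $(x,y)$. The joint type stays within $2h/n'\le\xi$ of $J$. By \eqref{eq:increment}, each move multiplies the posterior probability by at least $e^\eta$. Thus $\pi(M)\le e^{-\eta h}$. It follows that $M$ is unbalanced with posterior probability at most $(n+1)^{N|\cY|}e^{-\eta h}=o(1)$.

Now let $M$ be balanced, and put $\bar\omega(y)=\sum_xQ(x)\omega(x,y)$. Sum \eqref{eq:balanced} over $x'$ and use $Q(x)\omega(x,y)\le\bar\omega(y)$. This gives
\[
e^{-11\eta}\,m_y\frac{Q(x)\omega(x,y)}{\bar\omega(y)}\le M(x,y)+(N+1)h\le n'(J(x,y)+\xi)\le n'e^\eta J^\circ(x,y).
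\]
So the hypothesis of Lemma~\ref{lem:clip}(b) holds at $J^\circ$, with $c(y)=e^{-12\eta}m_y/(n'\bar\omega(y))$ and with $\theta$ replaced by
\[
\theta_\eta=1-\frac{e^{-12\eta}(1-\theta)}{1+2N\eta}.
\]
If $\theta_\eta<1/\kappa$, we conclude that $\omega(x,y)\le e^{\bar\eps(\theta_\eta)}\bar\omega(y)$ for all $x,y$. For unbalanced $M$ we still have $\omega(x,y)\le e^{2\Omega}\bar\omega(y)$.

\emph{Step 4: leakage.} Let $i$ be honest, and consider any configuration of the honest records, with weight $\omega$ as above. Write $X_{-i}$ for the records other than $X_i$. By \eqref{eq:increment},
\[
\Prob(X_i=x\mid Z=z,X_{-i})\le e^{20\eta}\,\frac{Q(x)\omega(x,y_i)}{\bar\omega(y_i)} .
\]
Averaging over the posterior and using Step 3,
\[
\frac{\Prob(X_i=x\mid Z=z)}{Q(x)}\le e^{20\eta}\big(e^{\bar\eps(\theta_\eta)}+o(1)\big).
\]
Hence there is $n_0(\eta)$ such that, for $n\ge n_0(\eta)$, the mechanism $K_n^\eta$ has error at most $(4N+6)\eta$ and satisfies $(\bar\eps(\theta_\eta)+21\eta,0,\theta)$-PML for every $\theta$ with $\theta_\eta<1/\kappa$.

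Choose $\eta_n\to0$ so slowly that $n\ge n_0(\eta_n)$ for all large $n$, and set $K_n=K_n^{\eta_n}$. This sequence implements the rule. Since $\theta_{\eta_n}\to\theta$ and $\bar\eps$ is continuous on $[0,1/\kappa)$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

Let $m=1-\theta\in(1/3,1)$ and $J^*=P\times W^\gamma$. We construct two attacks that both have leakage $\eps_\theta$ at $J^*$. We then show that every mechanism has a nearby joint type at which one of them has larger leakage.

\emph{Step 1: two attacks.} For a positive matrix $J$ with row sums $T$ and a real matrix $\sigma$, put $\omega(x,y)=e^{\sigma(x,y)}J(x,y)/T(x)$. Let $c$ be a symbol and $\nu$ a positive distribution on the other two symbols. For $(J,\sigma)$ near $(J^*,0)$, define
\begin{gather*}
\omega_\nu(y)=\sum_x\nu(x)\omega(x,y),\qquad
\beta=\frac1{m-T(c)}\sum_yJ(c,y)\frac{\omega_\nu(y)}{\omega(c,y)},\\
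Q=\frac{\beta\,\mathbf 1_c+\nu}{1+\beta},\qquad
B(x,y)=J(c,y)\frac{Q(x)\omega(x,y)}{Q(c)\omega(c,y)},
\end{gather*}
where $\mathbf 1_c$ is the point mass at $c$. The matrix $B$ has mass $m$ and agrees with $J$ on row $c$. It will describe the honest records, and $A=J-B$ will describe the planted ones. At $(J^*,0)$ we have $B(x,y)=(m-\frac13)\nu(x)W^\gamma(y|x)$ for $x\ne c$.

We use the two choices
\[
c=1,\ \ \nu_1(2)=t,\ \ \nu_1(3)=1-t;\qquad\qquad c=2,\ \ \nu_2(1)=1-t,\ \ \nu_2(3)=t .
\]
Take $t=1/2$ if $m\ge2/3$, and take $t>0$ small otherwise. In either case,
\begin{equation}
\label{eq:tchoice}
(m-\tfrac13)\max\{t,1-t\}<\tfrac13,\qquad\frac t{3m-1}<1-t^2 .
\end{equation}
By the first inequality, there is $a_0>0$ such that, for both choices and all $(J,\sigma)$ near $(J^*,0)$, every entry of $A$ outside row $c$ is at least $a_0$.

Let $Q_1$ and $Q_2$ be the two distributions so obtained, and set
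\[
\Gamma_1(J,\sigma)=\log\frac{\omega_{\nu_1}(1)}{\sum_xQ_1(x)\omega(x,1)},\qquad
\Gamma_2(J,\sigma)=\log\frac{\omega(3,2)}{\sum_xQ_2(x)\omega(x,2)} .
\]
These functions are smooth near $(J^*,0)$. At that point $\beta=1/(3m-1)$, and both functions equal $\eps_\theta$.

\emph{Step 2: their gradients.} Let $\Lambda_l=\nabla_J\Gamma_l$ and $D_l=\nabla_\sigma\Gamma_l$ at $(J^*,0)$, for $l=1,2$. To compute them, put
\[
\Gamma_{c,\nu}=\log(1+\beta)-\log\big(1+\beta\,\omega(c,c)/\omega_\nu(c)\big).
\]
Then $\Gamma_1=\Gamma_{1,\nu_1}$ and $\Gamma_2=\Gamma_{2,\nu_2}+\log(\omega(3,2)/\omega_{\nu_2}(2))$. We have
\begin{align*}
\Gamma_{c,\nu}(J,0)&=\log m-\log\big(m-T(c)+J(c,c)/\omega_\nu(c)\big),\\
\beta(J^*,\sigma)&=\frac1{3m-1}\sum_{x,y}\nu(x)W^\gamma(y|x)e^{\sigma(x,y)-\sigma(c,y)} .
\end{align*}
At $J=J^*$, the ratio $\omega(c,c)/\omega_\nu(c)$ and its gradient in $\sigma$ are $O(\gamma)$. Let $E_{xy}$ be the matrix units and $R_x=\sum_yE_{xy}$. As $\gamma\to0$,
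\begin{align*}
\Lambda_1&\to\frac{3(R_1-2E_{11})}{3m-1},\\
\Lambda_2&\to\frac{3(R_2-2E_{22})}{3m-1}+3(1-t)(2E_{32}-R_3-2E_{12}+R_1),\\
D_1&\to\frac1{3m}\sum_{x,y}\nu_1(x)W^0(y|x)(E_{xy}-E_{1y}),\\
D_2&\to\frac1{3m}\sum_{x,y}\nu_2(x)W^0(y|x)(E_{xy}-E_{2y})+(1-t)(E_{32}-E_{12}).
\end{align*}
The limits satisfy
\[
\langle D_1,\Lambda_1\rangle=0,\qquad
\langle D_2,\Lambda_1\rangle=-\frac{1-t}m,\qquad
\langle D_1,\Lambda_2\rangle=\frac t{m(3m-1)}-\frac{t(1-t)}m .
\]
The sum of the last two is negative by \eqref{eq:tchoice}. Hence we can fix a small $\chi>0$ such that, for all sufficiently small $\gamma>0$,
\begin{equation}
\label{eq:negative}
\langle D,\Lambda\rangle<0,\qquad\text{where }D=D_1+\chi D_2\text{ and }\Lambda=\Lambda_1+\chi\Lambda_2 .
\end{equation}
Fix such a $\gamma$. Then fix $\rho\in(0,a_0/6)$ with $\rho\|D\|_2^2<-\langle D,\Lambda\rangle$. For a small $s>0$, to be chosen last, define
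\[
\phi(J)=s\langle\Lambda,J-J^*\rangle-\rho\|J-J^*\|_2^2 .
\]

\emph{Step 3: choosing a joint type.} Let $K_n$ be as in the theorem. Discard everything but $Y^n$, and average the mechanism over simultaneous permutations of inputs and outputs. Both operations preserve the guarantee, since $\delta=0$, and they preserve the law of the joint type for i.i.d.\ records. Now $K_n(y^n|x^n)$ depends only on the joint type, and we write it as $K_n(J)$.

Let $\pi_n(J)\le1$ be the probability of producing joint type $J$ from a database whose type is the first marginal of $J$. With $H(J)=H_J(Y|X)$,
\[
K_n(J)=\pi_n(J)\exp(-nH(J)+O(\log n)).
\]
By hypothesis and the polynomial number of types, there are joint types $J_n^*\to J^*$ with $\pi_n(J_n^*)\ge n^{-O(1)}$. Let $J_n$ maximize $\pi_n(J)e^{n\phi(J)}$, and pass to a subsequence along which $J_n\to\bar J$. Comparison with $J_n^*$ gives $\phi(\bar J)\ge0$. With $u=\bar J-J^*$, this implies
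\begin{equation}
\label{eq:u}
\langle\Lambda,u\rangle\ge\frac\rho s\|u\|_2^2,\qquad\|u\|_2\le\frac s\rho\|\Lambda\|_2 .
\end{equation}
Maximality also gives, for every joint type $J$,
\begin{equation}
\label{eq:touch}
\frac{K_n(J)}{K_n(J_n)}\le\exp\Big(-n\big[(H+\phi)(J)-(H+\phi)(J_n)\big]+O(\log n)\Big).
\end{equation}
Put $\bar\sigma=-\nabla\phi(\bar J)=-s\Lambda+2\rho u$. Then $(\bar J,\bar\sigma)$ is within $O(s)$ of $(J^*,0)$, with a constant independent of the mechanism. The corresponding matrix $\omega$ satisfies $\log\omega=-\nabla(H+\phi)(\bar J)$.

\emph{Step 4: $\Gamma_l(\bar J,\bar\sigma)\le\eps$ for $l=1,2$.} Take $Q$, $B$ and $A$ from either attack at $(\bar J,\bar\sigma)$, and put $A_n=\min\{\lfloor nA\rfloor/n,J_n\}$. Choose $(x^n,y^n)$ of joint type $J_n$, and a set $S$ on which its pair counts are $nA_n$. Then $|S|\le\theta n$. Under the attack $(S,x_S,Q)$, the output $y^n$ has positive probability.

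Given this output, let $nM$ be the pair counts of the honest records. The column sums of $M$ are those of $B_n=J_n-A_n$, and $B_n\to B$. By \eqref{eq:touch} and Stirling's formula, the ratio of the posterior probabilities of $M$ and $B_n$ is at most $\exp(-n[\Psi(M)-\Psi(B)]+o(n))$, uniformly in $M$, where
\[
\Psi(M)=(H+\phi)(A+M)+\sum_{x,y}M(x,y)\log\frac{M(x,y)}{Q(x)} .
\]
We show that $B$ is the unique minimizer of $\Psi$ among nonnegative matrices with the column sums of $B$. The gradient at $B$ is $1+\log\frac{B(x,y)}{Q(x)\omega(x,y)}$. It depends only on $y$, so $B$ is stationary.

For convexity, observe that $\Psi(M)-\phi(A+M)$ is the sum of a linear function, a convex function of the row sums, and
\[
\sum_{x,y}\big[M\log M-(A+M)\log(A+M)\big].
\]
The Hessian of this last sum is diagonal, with entries $A/(M(A+M))\ge A$. A direction with zero column sums has at least a third of its squared norm outside row $c$. In such directions the Hessian of $\Psi$ is therefore at least $a_0/3-2\rho>0$. This proves uniqueness.

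It follows that $M\to B$ in posterior probability. By symmetry, the posterior of an honest record with output $y$ tends to
\[
\frac{B(x,y)}{\sum_{x'}B(x',y)}=\frac{Q(x)\omega(x,y)}{\sum_{x'}Q(x')\omega(x',y)} .
\]
The privacy guarantee gives $\omega(x,y)\le e^\eps\sum_{x'}Q(x')\omega(x',y)$ for all $x,y$. This yields $\Gamma_2\le\eps$ directly, and $\Gamma_1\le\eps$ after averaging over $x\sim\nu_1$.

\emph{Step 5: conclusion.} Expand $\Gamma_1+\chi\Gamma_2$ at $(J^*,0)$. By Step 4 and \eqref{eq:u},
\begin{align*}
(1+\chi)(\eps-\eps_\theta)
&\ge\langle\Lambda,u\rangle-s\langle D,\Lambda\rangle+2\rho\langle D,u\rangle-O(s^2)\\
&\ge\frac\rho s\|u+sD\|_2^2+s\big(-\langle D,\Lambda\rangle-\rho\|D\|_2^2\big)-O(s^2).
\end{align*}
The first term is nonnegative, and the coefficient of $s$ in the second is positive by \eqref{eq:negative} and the choice of $\rho$. The implied constant does not depend on the mechanism. Fixing a sufficiently small $s$ gives $\eps\ge\eps_\theta+c_0$, with $c_0>0$ depending only on $\theta$ and $\gamma$. \qed

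\end{document}
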